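# Minimax Sample Complexity of LQR from the Empirical Costs and Covariances of Stochastic Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free policy gradient (PG) methods for the linear quadratic regulator (LQR) apply a static gain for $l$ steps and keep the empirical cost and the empirical state covariance of the rollout. We determine how many samples any method based on these data needs under Gaussian process noise. For well-conditioned systems with $n_x$ states and $n_u$ inputs, $l\ge\log n_x$, and sufficiently small $\epsilon$, the minimax number of time steps required for an $\epsilon$-optimal gain is
$$\Theta\!\left(\frac{n_x\,(n_u+\min\{l,n_x\})}{\epsilon}\right),$$
with no logarithmic factors. Rollouts of length $n_u$ are as informative as complete trajectories. Between $n_u$ and $n_x$, lengthening the rollouts does not reduce the order of their required number. The long rollouts prescribed by existing analyses lose a factor $n_x/n_u$ that no step size rule, baseline or preconditioner can recover. The matching method uses a constant exploration radius and extracts information from the fluctuations of the empirical covariance, as well as from its mean.

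## I. INTRODUCTION

The LQR is the standard test case for the theory of policy optimization in continuous spaces. Fazel et al. [1] proved global convergence of policy gradient descent (PGD) and natural policy gradient (NPG), and showed how to run both without a model. One perturbs the gain, performs a rollout, and records its cost and its state covariance. Song and Iannelli [2] analyzed this procedure for the average-cost problem with Gaussian process noise, including adaptive step sizes and a baseline for variance reduction. Their guarantee uses $\mathcal O(\epsilon^{-8}\ln\epsilon^{-1})$ rollouts of length of order $\epsilon^{-2}$. They also observed numerically that errors computed from the same rollouts partly compensate, and suggested that a joint analysis would give much stronger guarantees. We ask how much can be extracted from these data by any method.

Faster rates are known for other estimators. Malik et al. [3] obtain $\tilde{\mathcal O}(\epsilon^{-2})$ with one-point cost evaluations. The rate $\epsilon^{-1}$, up to logarithms, has been reached with pairs of rollouts that share their randomness [3], [4], with randomized actions and the states at which they are taken [5], and with regression on individual transitions [6], [7]. These are upper bounds for particular algorithms, and they do not identify the optimal dependence on the dimensions or on the rollout length.

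The statistical limits are much better understood when entire trajectories are available. Certainty equivalence is then efficient [8], [9], and instance-specific lower bounds are known [10], [11]. The closest work to ours is that of Tu and Recht [12]. On a family of finite-horizon problems, they show that the model-based method attains the optimal order $n_xn_u/\epsilon$, whereas REINFORCE with several common baselines does not. Their separation concerns specific algorithms. We know of no earlier result that quantifies what is lost by reducing a trajectory to its cost and covariance.

In this work, we determine this loss up to constant factors, as a function of $n_x$, $n_u$ and $l$ (Theorem 1). The lower bound holds for all adaptive learners. It rests on a reflection of the trajectory that preserves the empirical covariance and cancels most of the score. The upper bound rests on two inequalities with dimension-free constants. The mean of the empirical covariance reveals the action of $A$ on any $n_u$ chosen directions, while its fluctuations reveal the action of $A^\top$. The optimal learner is indirect: it receives the same data as model-free NPG, but it fits a model to their moments.

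### Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, and $\|v\|_{\mathcal I}^2=v^\top\mathcal Iv$. For vectors, $a\odot b:=ab^\top+ba^\top$. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the number $\kappa$ introduced below. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial of absolute degree whose coefficients depend only on $\kappa$.

## II. PRELIMINARIES

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_w),\quad x_0\sim\mathcal N(0,\Sigma_0),\tag{1}$$
where $x_0,w_0,w_1,\dots$ are independent, $1\le n_u\le n_x$ and $n_x\ge2$. For $u_t=Kx_t$, let $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$. If $K$ is stabilizing, define $\Sigma_K$ and $P_K$ by
$$\Sigma_K=A_K\Sigma_KA_K^\top+\Sigma_w,\qquad P_K=A_K^\top P_KA_K+Q_K.\tag{2}$$
The average cost is $C(K)=\mathrm{Tr}(Q_K\Sigma_K)$, and its minimizer is $K^*$.

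Fix $\kappa\ge2$. The class $\mathfrak P_\kappa$ consists of the instances in which all singular values of $Q,R,\Sigma_0,\Sigma_w$ and $B$ lie in $[1/\kappa,\kappa]$, and the initial gain $K_0$ is stabilizing with $\|P_{K_0}\|\le\kappa$. Controllability is not assumed. The learner knows $Q,R,\Sigma_0,K_0$ and $\kappa$. The parameter $\theta=(A,B,\Sigma_w)$ is unknown.

### A. Properties of $C$

A dot denotes the derivative with respect to $\theta$ in a direction $\dot\theta=(\dot A,\dot B,\dot\Sigma_w)$. We set $\|\dot\theta\|^2:=\|\dot A\|_F^2+\|\dot B\|_F^2+\|\dot\Sigma_w\|_F^2$. In $\dot\Sigma_K$, the gain is held fixed. The following facts are standard (see [1], [9]), and Appendix A verifies them in the form used here.

**Lemma 1 (Stability and Sensitivity).** *There are $r_0>0$, $\rho\in(0,1)$ and $\Lambda_\kappa\ge1$, depending only on $\kappa$, such that the following holds on $\mathfrak P_{2\kappa}$. Every $K$ within distance $r_0$ of $K_0$ or $K^*$ satisfies*
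$$\|K\|\lesssim1,\quad \|A_K^t\|\lesssim\rho^t,\quad\|\Sigma_K\|\le\Lambda_\kappa,\quad\|\dot\Sigma_K\|_F\lesssim\|\dot\theta\|.$$
*For every stabilizing $K$,*
$$C(K)-C(K^*)=\mathrm{Tr}\big(\Sigma_K(K-K^*)^\top(R+B^\top P_{K^*}B)(K-K^*)\big).\tag{3}$$
*Moreover,*
$$\|\dot K^*\|_F\lesssim\|\dot B\|_F+\sum_{t\ge0}\big(\|\dot AA_{K^*}^tB\|_F+\|\dot A^\top P_{K^*}A_{K^*}^tB\|_F\big)\lesssim\|\dot\theta\|.\tag{4}$$

### B. Rollout Data and Main Result

The learner interacts with (1) only through Algorithm 1, which is the inner loop of [2, Algorithm 1]. The initial state is included in the report, so that state-dependent baselines are covered.

> **Algorithm 1: Rollout report**
>
> **Require:** a gain $K$ and a length $l'$.
> 1. Draw $x_0\sim\mathcal N(0,\Sigma_0)$ and run (1) with $u_t=Kx_t$ and fresh noise.
> 2. Form $G:=\sum_{t=0}^{l'-1}x_tx_t^\top$.
>
> **Return** $x_0$, $\hat\Sigma:=G/l'$ and $\hat C:=\mathrm{Tr}(Q_K\hat\Sigma)$.

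A *learner with budget $T$ and minimal length $l$* chooses gains and lengths $l'\ge l$ adaptively, possibly at random, with total length at most $T$. It then outputs a gain $\hat K$. Given $\Lambda\ge1$, it *succeeds* if $C(\hat K)-C(K^*)\le\epsilon$ and every gain it applied is stabilizing with $\|\Sigma_K\|\le\Lambda$. Let $T^*(\epsilon,l)$ be the smallest budget with which some learner succeeds with probability at least $0.99$ on every instance in $\mathfrak P_\kappa$.

**Theorem 1 (Minimax Sample Complexity).** *Let $\Lambda\ge\Lambda_\kappa$. There are $c_1,c_2>0$, depending only on $\kappa$ and $\Lambda$, and an absolute constant $a$, such that*
$$c_1\,\frac{n_x(n_u+\min\{l,n_x\})}{\epsilon}\le T^*(\epsilon,l)\le c_2\,\frac{n_x(n_u+\min\{l,n_x\})}{\epsilon}$$
*whenever $n_u+l\ge\log n_x$ and $\epsilon\le c_1(n_x+l)^{-a}$.*

Theorem 1 follows directly from Theorems 2 and 5 below.

## III. LOWER BOUND FOR ARBITRARY LEARNERS

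In this section, we bound the information contained in one report.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $l\ge1$, $\Lambda\ge1$ and $\epsilon\le(120\Lambda)^{-2}$,*
$$T^*(\epsilon,l)\ge\frac{c\,n_x}{\epsilon}\Big(n_u+\min\Big\{\frac{l}{\log(2\Lambda)},\,n_x\Big\}\Big)\quad\text{if }n_u\le n_x/2,$$
*and $T^*(\epsilon,l)\ge c\,n_x^2/(\Lambda\epsilon)$ otherwise.*

The proof is given in Appendix B. In the hard instances, the unactuated states are white noise and drive the actuated states through an unknown matrix with about $n_xn_u$ entries. The Fisher information of a whole trajectory has trace of order $l\,n_xn_u$. A report retains a trace of order at most $l\,n_u^2+n_xn_u^2$, and only the first of these two terms grows with $l$.

**Remark 1 (Consequence for PG Methods).** Gains with $C(K)\lesssim C(K_0)$ satisfy $\|\Sigma_K\|\lesssim n_x$. Hence, for $n_u\le n_x/2$, $l\ge n_x\log n_x$ and small $\epsilon$, any learner that stays in such a sublevel set needs $\Omega(n_x^2/\epsilon)$ samples. This includes PGD and NPG with arbitrary step sizes and baselines. The proof is unchanged if some rollouts start from $x_0=0$, as in the baseline estimation of [2].

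## IV. A LEARNER THAT ATTAINS THE LOWER BOUND

Sections IV-A and IV-B quantify the information in the first two moments of $\hat\Sigma$, at a fixed reference instance in $\mathfrak P_{2\kappa}$. Section IV-C turns these bounds into an algorithm, and Section IV-D compares the resulting regimes.

### A. Information in the Mean of the Covariance

A *design* is a discrete probability distribution $p$ on $\{K:\|K-K_0\|\le r_0\}$. It induces the seminorm
$$\|\dot\theta\|_p^2:=\sum_Kp(K)\|\dot\Sigma_K\|_F^2 .$$

**Theorem 3 (Sensitivity of Stationary Covariances).** *For every $H\in\mathbb R^{n_x\times n_u}$ with $\|H\|\le1$, there is a design $p$ such that*
$$\|\dot AH\|_F+\|\dot B\|_F\lesssim\|\dot\theta\|_p\quad\text{for all }\dot\theta.$$
*There is also a design $p$ such that $\|\dot\theta\|\lesssim\sqrt{n_x/n_u}\,\|\dot\theta\|_p$ for all $\dot\theta$.*

The proof is given in Appendix C. It starts from the affine structure of achievable covariances, which is familiar from covariance control [13].

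Theorem 3 controls every term in (4) except those containing $\dot A^\top$. Recovering these through the second design costs a factor $n_x/n_u$ in samples. By Theorem 2, this cannot be avoided for long rollouts.

### B. Information in the Fluctuations of the Covariance

Fix a length $L$. An *experiment* at $K$ consists of two independent rollouts of lengths $L$ and $2L$, with matrices $G_1$ and $G_2$. Using two lengths allows the transient to be cancelled. Let $\tilde G_i:=(G_i-\mathbb EG_i)/\sqrt L$, where the centering is always computed at the reference instance. Define the feature vector
$$\phi:=\big(\tilde G_1,\ \tilde G_2,\ \tilde G_1\otimes\tilde G_1,\ \tilde G_2\otimes\tilde G_2\big).$$
Let $\mu_K(\vartheta)$ and $\Omega_K(\vartheta)$ be its mean and covariance under a parameter $\vartheta$. Both are explicit by Wick's formula. Let $J_K$ be the Jacobian of $\mu_K$ at the reference instance, and let $\Omega_K$ be the covariance there. Set
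$$\mathcal I_K:=J_K^\top(\Omega_K+I)^{-1}J_K,\qquad\mathcal I_p:=\sum_Kp(K)\,\mathcal I_K .$$

**Theorem 4 (Information Inequality).** *There is $c=c(\kappa)$ such that, if $L\ge\max\{n_u,c\log(2n_x)\}$, then some design $p$ supported on at most $\mathrm{poly}(n_x)$ gains satisfies*
$$\frac{n_uL}{n_x}\|\dot\theta\|^2+n_u\Big(1+\frac L{n_x}\Big)\|\dot K^*\|_F^2\lesssim\|\dot\theta\|_{\mathcal I_p}^2\quad\text{for all }\dot\theta.\tag{5}$$

The proof, which constructs $p$, is given in Appendix D. In the coefficient of $\|\dot K^*\|_F^2$, the term $n_uL/n_x$ comes from the mean of $\hat\Sigma$. The term $n_u$ comes from the correlations between the estimation errors of its entries. For $L<n_x$, the second contribution is the larger one.

### C. Estimation of the Optimal Gain

Replacing $(A,B)$ by $(-A,-B)$ corresponds to $x_t\mapsto(-1)^tx_t$. It changes neither $C$ nor the law of a report, so we identify these two parameters.

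**Lemma 2 (Pilot Estimate).** *Let $\eta>0$, and suppose that $\eta+\rho^L$ is below a constant depending on $\kappa$. From $\mathrm{poly}(n_x+L+1/\eta)$ experiments at gains within distance $r_0$ of $K_0$, one can compute $\bar\theta$ such that $\|\bar\theta-\theta\|\le\mathrm{poly}(n_x)\sqrt{\eta+\rho^L}$ with probability at least $0.995$.*

The proof is given in Appendix E. Algorithm 2 refines the pilot by the generalized method of moments [14]. The constants $c,c'$ depend only on $\kappa$.

> **Algorithm 2: Moment matching from rollout reports**
>
> **Require:** $K_0$, the minimal length $l$ and the accuracy $\epsilon$.
> 1. Set $L:=\max\{l,n_u,\lceil c\log(2n_x)\rceil\}$ and $N:=\dfrac{c'n_x}{(1+L/n_x)\epsilon}+\mathrm{poly}(n_x+L)$.
> 2. Compute a pilot $\bar\theta$ of accuracy $1/\mathrm{poly}(n_x+L)$. If it lies outside $\mathfrak P_{2\kappa}$, return $K_0$.
> 3. With $\bar\theta$ as the reference instance, construct the design $p$ of Theorem 4.
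> 4. For each $K$ in its support, run $\lceil Np(K)\rceil$ new experiments, and let $\hat\mu_K$ be the average of $\phi$.
> 5. Starting from $\vartheta_0=\bar\theta$, perform $\lceil\log_2(NL)\rceil$ iterations $\vartheta_{j+1}=\Phi(\vartheta_j)$, where
> $$\Phi(\vartheta):=\vartheta+\mathcal I_p^{-1}\sum_Kp(K)J_K^\top(\Omega_K+I)^{-1}\big(\hat\mu_K-\mu_K(\vartheta)\big).$$
>
> **Return** the optimal gain of the last iterate, or $K_0$ if it is undefined.

**Theorem 5 (Upper Bound).** *For every instance in $\mathfrak P_\kappa$, every $l\ge1$ and every $\epsilon>0$, Algorithm 2 applies only gains within distance $r_0$ of $K_0$. It returns an $\epsilon$-optimal gain with probability at least $0.99$, and its total number of samples satisfies*
$$T\lesssim\frac{n_x\big(n_u+\min\{l,n_x\}+\log n_x\big)}{\epsilon}+\mathrm{poly}(n_x+l).$$

The proof is given in Appendix F. The algorithm uses only Lyapunov equations, Riccati equations and standard matrix computations. It performs no global search over parameters.

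### D. Comparison of Short and Long Rollouts

Assume for simplicity that $n_u\ge\log n_x$ and that $\epsilon$ is as small as in Theorem 1. The three tuning parameters of [2] then play the following roles.

- **Exploration radius.** A radius that is constant in the spectral norm suffices. It does not have to shrink with $\epsilon$.
- **Rollout length.** For $l\le n_u$, the complexity is $\Theta(n_xn_u/\epsilon)$. Appendix B shows that this order is necessary even when whole trajectories are observed. For $n_u\le l\le n_x$, it is $\Theta(n_xl/\epsilon)$. For $l\ge n_x$, it is $\Theta(n_x^2/\epsilon)$, however few inputs the system has.
- **Required rollouts.** Throughout the range $n_u\le l\le n_x$, the necessary and sufficient number of rollouts with length of order $l$ is $\Theta(n_x/\epsilon)$. Longer rollouts start to reduce the order of this number only when $l$ exceeds $n_x$.

## V. CONCLUSIONS

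We determined the minimax sample complexity of LQR from the data used by model-free PGD and NPG. Unbounded Gaussian noise is compatible with the rate $1/\epsilon$. The actual limitation is the averaging over time, which costs a factor between $1$ and $n_x/n_u$ depending on the rollout length. The bounds match in the high-accuracy regime and for input matrices of full column rank. We have not optimized the dependence on $\kappa$ or the additive polynomial term, and a gap of order at most $\log n_x$ remains when $n_u+l<\log n_x$. It is open whether a gradient iteration that never forms a model can attain the same rate from these data.

## APPENDIX: PROOFS

We abbreviate $n=n_x$ and $m=n_u$, and use three standard Gaussian facts.

- **(G1)** If $g\sim\mathcal N(0,I)$, then $|g^\top Wg-\mathrm{Tr}\,W|\le c(\|W\|_F\sqrt u+\|W\|u)$ with probability at least $1-2e^{-u}$ (Hanson–Wright [15]).
- **(G2)** If $g\sim\mathcal N(0,\Gamma)$, then $\mathrm{Var}f(g)\le\|\Gamma\|\,\mathbb E\|\nabla f(g)\|^2$ (Poincaré [16]).
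- **(G3)** A centered Gaussian $a\times b$ matrix whose entries have joint covariance $\preceq\sigma^2I$ has norm at most $\sigma(\sqrt a+\sqrt b+u)$ with probability at least $1-e^{-u^2/2}$. This combines the i.i.d. case [15] with Anderson's inequality [17].

### A. Proof of Lemma 1

For $K\in\{K_0,K^*\}$, we have $Q_K\preceq P_K\preceq P_{K_0}$. Hence $\|K\|\lesssim1$ and $A_K^\top P_KA_K\preceq(1-(2\kappa)^{-2})P_K$. So $A_K$ is a strict contraction in the norm induced by $P_K$, and this persists under perturbations of the gain of a fixed size $r_0$. The first four bounds follow from this and (2). Identity (3) is the cost difference formula of [1], taken at $K^*$.

Write $F=A_{K^*}$, $P=P_{K^*}$ and $\dot F=\dot A+\dot BK^*$. Differentiating (2) and the optimality condition $RK^*+B^\top PF=0$ gives
$$-(R+B^\top PB)\dot K^*=\dot B^\top PF+B^\top P\dot F+B^\top\dot PF,$$
$$\dot P=\sum_{t\ge0}(F^\top)^t(\dot F^\top PF+F^\top P\dot F)F^t .$$
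Substituting the second equation into the first proves (4). ∎

### B. Proof of Theorem 2

**1) Hard instances.** Let $q=\min\{m,\lfloor n/2\rfloor\}$ and $d=n-q$. Take $Q,R,\Sigma_0,\Sigma_w$ to be identity matrices, $K_0=0$, and
$$A=\begin{bmatrix}0&\Theta\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad\Theta\in[-\tau,\tau]^{q\times d},\qquad\tau^2qd=100\epsilon .$$
Since $P_{K_0}=I+A^\top A\preceq2I$, these instances lie in $\mathfrak P_\kappa$. The Riccati equation gives $P_{K^*}=I+\frac12A^\top A$ and $K^*=-\frac12B^\top A$. By (3), $C(K)-C(K^*)\ge2\|K-K^*\|_F^2$.

Let $\hat\Theta$ be $-2$ times the upper right $q\times d$ block of $\hat K$, clipped to the box. On success, $\|\hat\Theta-\Theta\|_F^2\le2\epsilon$. A learner with success probability $0.99$ therefore satisfies
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le2\epsilon+0.01\cdot4\tau^2qd=6\epsilon .\tag{6}$$

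Suppose that a gain has covariance $\Sigma$ with $\|\Sigma\|\le\Lambda$ for one $\Theta$ in the box. Changing $\Theta$ changes the closed loop $F$ by a matrix $\Delta$ with $\|\Delta\|\le20\sqrt\epsilon\le1/(6\Lambda)$. Since $\|F\Sigma\|\le\Lambda$, we get $(F+\Delta)\Sigma(F+\Delta)^\top\preceq\Sigma-\frac12I$. The new covariance is thus at most $2\Sigma$.

Stop the learner if it requests a gain that violates the constraint for every $\Theta$ in the box. This does not affect success. From now on, all applied gains satisfy $\mathbb E x_tx_t^\top\preceq\Sigma_K\preceq2\Lambda I$ for all $\Theta$.

**2) Information in one report.** Fix $\Theta$, $K$ and $l'$. Write $x_t=(y_t,z_t)\in\mathbb R^q\times\mathbb R^d$, and let $\omega_t$ be the first $q$ coordinates of $w_t$. The score of the trajectory $x_0,\dots,x_{l'}$ with respect to $\Theta$ is $s=\sum_{t<l'}\omega_tz_t^\top$. Put $\bar s=\mathbb E[s\mid x_0,G]$. We always have
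$$\mathbb E\|\bar s\|_F^2\le\mathbb E\|s\|_F^2\le2\Lambda l'qd .\tag{7}$$
If $m\le n/2$, we claim that, for an absolute constant $c$,
$$\mathbb E\|\bar s\|_F^2\le\min\big\{l'md,\ c\,m^2\big(l'+d\log(2\Lambda)\big)\big\}.\tag{8}$$

In this case $q=m$ and the $z_t$ are i.i.d. standard Gaussian, which gives the first bound. With $K=[K_y,K_z]$,
$$y_{t+1}=K_yy_t+(\Theta+K_z)z_t+\omega_t .$$
Rotate $\mathbb R^d$ so that $z_t=(z_t',z_t'')$ and only $z'_t\in\mathbb R^m$ enters this recursion. Let $\ell=l'-1$. Let $\mathsf V,\mathsf W,\mathsf Z$ be the matrices with rows $(y_t,z_t')$, $\omega_t$ and $z_t''$, respectively, for $1\le t\le\ell$. Then $\mathsf Z$ is standard Gaussian and independent of $(x_0,\mathsf V,\mathsf W)$, and
$$G=x_0x_0^\top+[\mathsf V,\mathsf Z]^\top[\mathsf V,\mathsf Z].$$

Let $\Pi$ be the orthogonal projection onto the column space of $\mathsf V$. The reflection $\mathsf Z\mapsto(2\Pi-I)\mathsf Z$ preserves the joint law and leaves $(x_0,G)$ unchanged. It reverses the sign of $\mathsf W^\top(I-\Pi)\mathsf Z$, so this matrix has zero conditional mean.

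The remaining parts of $s$ are $\omega_0z_0^\top$, $\sum_{t\ge1}\omega_tz_t'^\top$ and $\mathsf W^\top\Pi\mathsf Z$. Hence
$$\mathbb E\|\bar s\|_F^2\le3\big(md+\ell m^2+d\,\mathbb E\|\Pi\mathsf W\|_F^2\big).$$
To obtain (8), it suffices to prove that $\mathbb E\|\Pi\mathsf W\|_F^2\le c\,m^2\log(2\Lambda)$.

**3) The projected noise.** Let $c_0$ be a large absolute constant. If $\ell\le c_0m\log(2\Lambda)$, the bound follows from $\mathbb E\|\mathsf W\|_F^2=\ell m$. Otherwise we combine a small-ball argument, as in [18], with the method of mixtures, as in [19].

The inequality $F\Sigma_KF^\top\preceq(1-\frac1{2\Lambda})\Sigma_K$ gives $\sum_k\|F^k\|\le\sigma:=2(2\Lambda)^{3/2}$. The entries of $\mathsf V$ therefore have joint covariance $\preceq\sigma^2I$. By (G3), $\|\mathsf V\|\le3\sigma\sqrt\ell$ except with probability $e^{-\ell/2}$.

Given the past, each row of $\mathsf V$ is Gaussian with identity covariance. For a unit vector $u$, this gives $\mathbb Ee^{-\|\mathsf Vu\|^2}\le3^{-\ell/2}$, and hence $\mathbb P(\|\mathsf Vu\|^2\le\ell/4)\le e^{-\ell/4}$. A net of the unit sphere with mesh $1/(12\sigma)$ needs at most $(1+24\sigma)^{2m}\le e^{\ell/8}$ points. Thus $\mathsf V^\top\mathsf V\succeq\lambda I$, with $\lambda=\ell/16$, except with probability $2e^{-\ell/8}$.

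By Cauchy–Schwarz, the exceptional event contributes at most $3\ell me^{-\ell/16}\le cm$ to $\mathbb E\|\Pi\mathsf W\|_F^2$. Outside it, $\Pi\preceq2\Pi_\lambda$, where $\Pi_\lambda:=\mathsf V(\mathsf V^\top\mathsf V+\lambda I)^{-1}\mathsf V^\top$.

For a column $\mathsf w$ of $\mathsf W$, successive conditioning gives $\mathbb E\exp(u^\top\mathsf V^\top\mathsf w-\frac12\|\mathsf Vu\|^2)=1$ for every $u$. Integrating over $u\sim\mathcal N(0,I/\lambda)$ yields
$$\mathbb E\exp\Big(\tfrac12\mathsf w^\top\Pi_\lambda\mathsf w-\tfrac12\log\det(I+\mathsf V^\top\mathsf V/\lambda)\Big)=1 .$$
Two applications of Jensen's inequality give $\mathbb E\,\mathsf w^\top\Pi_\lambda\mathsf w\le2m\log(1+32\Lambda)$. Summing over the $m$ columns proves (8).

**4) Adaptive learners.** We use the van Trees argument [20], which was applied to LQR in [11]. Give the entries of $\Theta$ independent densities $\tau^{-1}\cos^2(\pi x/2\tau)$ on $[-\tau,\tau]$, and call the product density $\nu$. Then $\mathbb E\|\nabla\log\nu\|_F^2=qd\pi^2/\tau^2$.

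Given the learner's random seed, the likelihood of all trajectories is a product of at most $T$ Gaussian transition densities and of factors free of $\Theta$. Its score is $\sum_ks_k$, where $k$ indexes the rollouts. Integration by parts in $\Theta$ gives
$$qd=\mathbb E\Big\langle\hat\Theta-\Theta,\ \sum_ks_k+\nabla\log\nu(\Theta)\Big\rangle .$$
Given $\Theta$, the seed and all reports, the $k$th trajectory has the same law as it has given $\Theta$ and its own query and report. We may therefore replace $s_k$ by $\bar s_k$.

Given $\Theta$, the $\bar s_k$ are martingale differences. With $\mathcal J:=\mathbb E\sum_k\|\bar s_k\|_F^2$, Cauchy–Schwarz and (6) give
$$(qd)^2\le6\epsilon\Big(\mathcal J+\frac{\pi^2(qd)^2}{100\epsilon}\Big),\qquad\text{so}\qquad\mathcal J\ge\frac{(qd)^2}{15\epsilon}.$$
If $m\le n/2$, then (8) and $l'\ge l$ give
$$\mathcal J\le T\min\{md,\ cm^2(1+d\log(2\Lambda)/l)\}.$$
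Otherwise, (7) gives $\mathcal J\le2\Lambda Tqd$. Since $d\ge n/2$, both claims follow.

Keeping $s_k$ in place of $\bar s_k$ shows that $T\ge qd/(30\Lambda\epsilon)$ even for learners that observe whole trajectories. ∎

### C. Proof of Theorem 3

Call a seminorm of $\dot\theta$ *visible* if it is $\lesssim\|\dot\theta\|_p$ for some design $p$ that does not depend on $\dot\theta$. A matrix that is linear in $\dot\theta$ is visible if its Frobenius norm is.

Suppose that seminorms $\nu_k$ are visible with a common constant, and that $c_k\ge0$ satisfy $\sum c_k\lesssim1$. Then $\sum c_k\nu_k$ and $(\sum c_k\nu_k^2)^{1/2}$ are visible. To see this, mix the designs with weights proportional to $c_k$ and apply Cauchy–Schwarz.

Let $M=[A,B]$. For symmetric matrices $Z$ with blocks indexed by $(x,u)$, define
$$\mathcal Z:=\{Z:Z_{xx}=MZM^\top\},\qquad\mathcal D(Z):=\dot MZM^\top+MZ\dot M^\top .$$
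For a fixed gain $K$ with $\|K\|\lesssim1$, let $\Psi=\begin{bmatrix}I&0\\K&I\end{bmatrix}$. The change of input coordinates
$$(M,\dot M,Z)\mapsto(M\Psi,\ \dot M\Psi,\ \Psi^{-1}Z\Psi^{-\top})$$
preserves both definitions and replaces $A$ by $A_K$. It also preserves the assertion that $\dot AH$ and $\dot B$ are both visible.

When $A$ is stable, the elements of $\mathcal Z$ are parametrized freely by $X=Z_{ux}$ and $S=Z_{uu}$. We write $Z=\zeta(X,S)$, where
$$Z_{xx}=\sum_{t\ge0}A^t\big(BXA^\top+AX^\top B^\top+BSB^\top\big)(A^\top)^t .\tag{9}$$

**1) $\mathcal D(Z)$ is visible for $Z\in\mathcal Z$ with $\|Z\|\le1$.** Use the coordinates in which $K_0=0$. Let $\Sigma(U)$ be the stationary covariance under the gain $U$, and put $\Sigma=\Sigma(0)$. For $\|U\|\le r_0$, we have $\|\Sigma(U)-\Sigma\|\lesssim\|U\|$.

Let $Z_U=\begin{bmatrix}I\\U\end{bmatrix}\Sigma(U)\begin{bmatrix}I\\U\end{bmatrix}^\top$. By (2),
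$$\Delta_U:=Z_U-Z_0=\zeta\big(U\Sigma(U),\,U\Sigma(U)U^\top\big).$$
Differentiating (2) gives $\mathcal D(Z_U)=\dot\Sigma(U)-A_U\dot\Sigma(U)A_U^\top-\dot\Sigma_w$. The last term cancels in $\mathcal D(\Delta_U)$, which is therefore visible.

Let $r>0$ be small. For $\|X\|\le1$ and $U=rX\Sigma^{-1}$,
$$r^{-1}\Delta_U=\zeta(X,0)+\mathcal O(r).$$
For $0\preceq S\preceq I$ and $U=rS^{1/2}[I_m,0]\Sigma^{-1/2}$,
$$(2r^2)^{-1}(\Delta_U+\Delta_{-U})=\zeta(X',S)+\mathcal O(r),\qquad\|X'\|\lesssim1 .$$
The remainders belong to $\mathcal Z$ and are measured in the spectral norm. The constants do not depend on $r$.

Given $Z$, apply the second formula to the positive and negative parts of $Z_{uu}$. Then apply the first formula to the remaining off-diagonal block. This writes $Z$ as a combination of five matrices $\Delta_U$, with coefficients $\lesssim r^{-2}$, plus an element of $\mathcal Z$ of norm $\lesssim r$. Fix $r=r(\kappa)$ so that this norm is at most $1/2$ and all $\|U\|\le r_0$. Repeating the decomposition on the remainder gives a geometric series, which proves the claim.

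**2) A normal form.** Let $P=P_{K_0}$ and $B^\dagger=(B^\top PB)^{-1}B^\top P$. The gain $-B^\dagger A$ is bounded, and its closed loop is $(I-BB^\dagger)A_{K_0}$. Since $I-BB^\dagger$ is a $P$-orthogonal projection, this closed loop contracts the $P$-norm at least as much as $A_{K_0}$ does. In the coordinates of this gain, we therefore have
$$\|A^t\|\lesssim\rho^t,\qquad B^\dagger M=[0,I].$$
Put $\Xi=[\Xi_x,\Xi_u]:=B^\dagger\dot M$. For $Z=\zeta(X,S)$ with $\|X\|,\|S\|\le1$, Step 1 shows that the following two matrices are visible:
$$\mathcal D(Z)B^{\dagger\top}=\dot AX^\top+\dot BS+MZ\Xi^\top,\tag{10}$$
$$B^\dagger\mathcal D(Z)B^{\dagger\top}=\Xi_xX^\top+X\Xi_x^\top+\Xi_uS+S\Xi_u^\top .\tag{11}$$

Let $\mathsf S$ be a random $m\times m$ diagonal sign matrix with $\mathbb E\,\mathsf S_{ii}\mathsf S_{jj}=0$ for $i\ne j$. The rows of a Hadamard matrix give such a distribution with at most $2m$ values. Expanding entrywise shows that, for every $m\times m$ matrix $Y$,
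$$\mathbb E\|Y\mathsf S+\mathsf SY^\top\|_F^2\ge2\|Y\|_F^2 .$$
Use (11) with $(X,S)=(0,\mathsf S)$ and with $(X,S)=(\mathsf SH^\top,0)$. It follows that $\Xi_u$ and $\Xi_xH$ are visible, for every $n\times m$ matrix $H$ with $\|H\|\le1$.

By (9),
$$\|\Xi Z\|_F\lesssim\|\Xi_u\|_F+\sum_{t\ge0}\big(\|\Xi_xA^tB\|_F+\|\Xi_xA^tX^\top\|_F\big).$$
The matrices $A^tB$ and $A^tX^\top$ have $m$ columns and norm $\lesssim\rho^t$, so $\Xi Z$ is visible. By (10), so is $\dot AX^\top+\dot BS$. The choices $(X,S)=(H^\top,0)$ and $(0,I)$ prove the first assertion.

**3) The whole parameter.** Split $I_n$ into $\lceil n/m\rceil$ blocks of at most $m$ columns, and mix the corresponding designs uniformly. This gives $\|\dot M\|_F^2\lesssim(n/m)\|\dot\theta\|_p^2$. By (2), $\|\dot\Sigma_w\|_F\lesssim\|\dot\Sigma_{K_0}\|_F+\|\dot M\|_F$. Adding an atom at $K_0$ proves the second assertion. ∎

### D. Proof of Theorem 4

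For a statistic $f=\langle\psi,\phi\rangle$ of an experiment at $K$, Cauchy–Schwarz gives
$$|\partial\,\mathbb Ef|=|\langle\psi,J_K\dot\theta\rangle|\le\|\dot\theta\|_{\mathcal I_K}\big(\mathrm{Var}f+\|\psi\|^2\big)^{1/2},\tag{12}$$
where $\partial$ is the derivative in the direction $\dot\theta$. The vector $\psi$ may depend on $\dot\theta$ and on the reference instance. It is held fixed when differentiating.

**1) Cancelling the transient.** Write $F=A_K$, $\Sigma=\Sigma_K$ and $\mathcal F(W)=FWF^\top$. For $s\ge t$,
$$\Gamma_{st}:=\mathbb Ex_sx_t^\top=F^{s-t}\Sigma+F^s(\Sigma_0-\Sigma)(F^\top)^t .$$
For symmetric $W_1,W_2$, Wick's formula gives
$$\mathrm{Cov}(\langle W_1,G\rangle,\langle W_2,G\rangle)=2\sum_{s,t}\langle W_1,\Gamma_{st}W_2\Gamma_{st}^\top\rangle .$$
Subtracting the expressions for lengths $2L$ and $L$ leaves only the terms with $L\le\max\{s,t\}<2L$. Hence
$$\mathbb E(G_2-G_1)=L\Sigma+\mathcal R,\tag{13}$$
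$$\mathrm{Cov}(\langle W_1,G_2\rangle,\langle W_2,G_2\rangle)-\mathrm{Cov}(\langle W_1,G_1\rangle,\langle W_2,G_1\rangle)=2L\,\mathsf c(W_1,W_2)+\mathcal R',\tag{14}$$
where
$$\mathsf c(W_1,W_2):=\langle W_1,(I-\mathcal F)^{-1}(\Sigma W_2\Sigma)\rangle+\sum_{k\ge1}\langle W_2,\mathcal F^k(\Sigma W_1\Sigma)\rangle .\tag{15}$$
Every term of the remainders contains a power $F^k$ with $k\ge L$. Since $L^3\rho^L\lesssim\rho^{L/2}$, we obtain
$$\|\dot{\mathcal R}\|_F\lesssim\rho^{L/2}\|\dot\theta\|,\qquad|\dot{\mathcal R}'|\lesssim\rho^{L/2}\|W_1\|_F\|W_2\|_F\|\dot\theta\| .$$

**2) A linear statistic.** Take $f=\langle\dot\Sigma_K,\tilde G_2-\tilde G_1\rangle$. Since $\|\Gamma_{st}\|\lesssim\rho^{|s-t|}$, we have $\mathrm{Var}f+\|\psi\|^2\lesssim\|\dot\Sigma_K\|_F^2$. Equations (12) and (13) give
$$\sqrt L\,\|\dot\Sigma_K\|_F\lesssim\|\dot\theta\|_{\mathcal I_K}+\rho^{L/2}\|\dot\theta\| .\tag{16}$$

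**3) A quadratic statistic.** Let $H=[I_m,0]^\top$. By the parallelogram law, one of the gains $K_0\pm r_0H^\top$, which we call $K_1$, satisfies
$$\|A_{K_1}H\|_F^2\ge r_0^2\|B\|_F^2\gtrsim m.$$
From now on, $F=A_{K_1}$, $\Sigma=\Sigma_{K_1}$, $\dot F=\dot A+\dot BK_1$ and $Y:=FH$.

Fix $E\in\mathbb R^{n\times m}$ with $\|E\|\le1$. Our aim is to bound $V:=\dot F^\top E$. Put $\alpha:=(I+YY^\top/\|Y\|_F^2)^{-1}E$. With subscripts denoting columns, define, for $i,j\le m$,
$$W_1^{ij}:=\alpha_i\odot Y_j-F^\top\alpha_i\odot F^\top Y_j=(I-\mathcal F)^*(\alpha_i\odot Y_j),$$
$$W_2^{ij}:=\Sigma^{-1}\big(V_i\odot H_j-FV_i\odot Y_j\big)\Sigma^{-1}=\Sigma^{-1}\big[(I-\mathcal F)(V_i\odot H_j)\big]\Sigma^{-1}.$$
The statistic is
$$f:=\sum_{i,j}\Big(\langle W_1^{ij},\tilde G_2\rangle\langle W_2^{ij},\tilde G_2\rangle-\langle W_1^{ij},\tilde G_1\rangle\langle W_2^{ij},\tilde G_1\rangle\Big).$$
The matrices $\tilde G_1,\tilde G_2$ are centered at the reference instance. There, their second moments and their covariances have the same derivative. By (14),
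$$\Big|\partial\,\mathbb Ef-2\sum_{i,j}\dot{\mathsf c}(W_1^{ij},W_2^{ij})\Big|\lesssim m^{3/2}\rho^{L/2}\|V\|_F\|\dot\theta\| .\tag{17}$$

**4) Its sensitivity.** For $n\times m$ matrices, define
$$[a,b;c,d]:=\sum_{i,j}\langle a_i\odot b_j,c_i\odot d_j\rangle=2\langle a,c\rangle\langle b,d\rangle+2\langle a^\top d,c^\top b\rangle .\tag{18}$$
Its absolute value is at most four times the product of the four Frobenius norms. We call this the product bound.

The derivative of $(I-\mathcal F)^{-1}$ is $(I-\mathcal F)^{-1}\dot{\mathcal F}(I-\mathcal F)^{-1}$, and both inverses cancel against the test matrices. With $\Upsilon=\dot\Sigma\Sigma^{-1}$, the first term of (15), summed over $i,j$, therefore has derivative
$$\begin{aligned}&[\alpha,Y;\dot FV,Y]+[\alpha,Y;FV,\dot FH]+[\alpha,Y;V,\Upsilon H]-[\alpha,Y;FV,\Upsilon Y]\\&\quad+[\alpha,Y;\Upsilon V,H]-[\alpha,Y;\Upsilon FV,Y].\end{aligned}$$
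By the choice of $\alpha$, the first bracket equals
$$2\big\langle(\|Y\|_F^2I+YY^\top)\alpha,\ \dot FV\big\rangle=2\|Y\|_F^2\|V\|_F^2\gtrsim m\|V\|_F^2 .$$
By the product bound, the next three brackets are $\lesssim m\|V\|_F(\|\dot FH\|_F+\|\dot\Sigma\|_F)$ in absolute value.

For the fifth bracket, we use (18) directly, together with
$$|\langle\alpha,\Upsilon V\rangle|+\|V^\top\Upsilon^\top Y\|_F\lesssim\|\dot\Sigma\|_F\|V\|_F,\qquad|\langle Y,H\rangle|+\|\alpha^\top H\|_F\lesssim m .$$
It is thus $\lesssim m\|V\|_F\|\dot\Sigma\|_F$ in absolute value. The same argument applies to the sixth.

In the series in (15), the $k$th term, summed over $i,j$, consists of four brackets $\pm[c,d;F^k\Sigma a,F^k\Sigma b]$, where
$$(a,b)\in\{(\alpha,Y),(F^\top\alpha,F^\top Y)\},\qquad(c,d)\in\{(\Sigma^{-1}V,\Sigma^{-1}H),(\Sigma^{-1}FV,\Sigma^{-1}Y)\}.\tag{19}$$
These matrices are held fixed. They satisfy $\|a\|,\|b\|,\|d\|\lesssim1$ and $\|c\|_F\lesssim\|V\|_F$. For $\xi\in\{a,b\}$,
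$$\sum_{k\ge1}\|\partial(F^k\Sigma)\,\xi\|_F\lesssim\|\dot\Sigma\|_F+\sum_{j\ge0}\|\dot FF^j\Sigma\xi\|_F .$$
Define
$$\nu_E:=\|\dot\Sigma\|_F+\|\dot FH\|_F+\sum_{\xi\in\{\alpha,Y,F^\top\alpha,F^\top Y\}}\ \sum_{j\ge0}\|\dot FF^j\Sigma\xi\|_F .$$
None of the matrices $\xi$ depends on $\dot\theta$, so $\nu_E$ is visible by Theorem 3. Applying the product bound to the series, and using (17), we conclude that
$$m\|V\|_F^2\lesssim|\partial\,\mathbb Ef|+m\|V\|_F\big(\nu_E+\sqrt m\,\rho^{L/2}\|\dot\theta\|\big).\tag{20}$$

**5) Its variance.** The statistic $f$ is a signed sum of eight terms $4g$, where
$$g=\langle\mathsf P_1,\mathsf P_2\rangle,\qquad\mathsf P_1=a^\top\tilde Gb,\qquad\mathsf P_2=c^\top\tilde Gd .$$
Here $\tilde G\in\{\tilde G_1,\tilde G_2\}$, and $a,b,c,d$ are as in (19). The coefficient vector of $g$ has norm $\|ac^\top\|_F\|bd^\top\|_F\lesssim\sqrt m\|V\|_F$.

Let $\mathsf X$ be the matrix whose rows are the states of the rollout. Its entries are jointly Gaussian, with a covariance of norm $\lesssim1$. By (G1), for unit vectors $e,e'$, we have $|e^\top\tilde Ge'|\lesssim\sqrt u+u/\sqrt L$ with probability at least $1-2e^{-u}$.

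Apply this bound entrywise to $\mathsf P_2$. For $\mathsf P_1$, apply it on a pair of $\frac14$-nets of the unit sphere of $\mathbb R^m$, each with at most $9^m$ points. Together with (G3) and $L\ge m$, this gives the following bounds in $L^4(\mathbb P)$:
$$\|\mathsf P_1\|\lesssim\sqrt m,\qquad\|\mathsf P_2\|_F\lesssim\sqrt m\|V\|_F,$$
$$\|\mathsf Xa\|,\|\mathsf Xb\|,\|\mathsf Xd\|\lesssim\sqrt L,\qquad\|\mathsf Xc\|_F\lesssim\sqrt L\|V\|_F .$$
The gradient of $g$ with respect to $\mathsf X$ is
$$L^{-1/2}\big(\mathsf Xb\,\mathsf P_2^\top a^\top+\mathsf Xa\,\mathsf P_2b^\top+\mathsf Xd\,\mathsf P_1^\top c^\top+\mathsf Xc\,\mathsf P_1d^\top\big).$$
By Hölder's inequality and (G2), $\mathrm{Var}\,g\lesssim m\|V\|_F^2$. Hence $\mathrm{Var}f+\|\psi\|^2\lesssim m\|V\|_F^2$. Substituting (12) into (20) gives
$$\|\dot F^\top E\|_F\lesssim m^{-1/2}\|\dot\theta\|_{\mathcal I_{K_1}}+\nu_E+\sqrt m\,\rho^{L/2}\|\dot\theta\| .\tag{21}$$

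**6) Conclusion.** Note that $\|\dot A^\top E\|_F\lesssim\|\dot F^\top E\|_F+\|\dot B\|_F$, and that $K_1$ does not depend on $E$. Apply (21) to the terms of (4) that contain $\dot A^\top$, and apply Theorem 3 to the others. Mix the resulting design, the second design of Theorem 3, and an atom at $K_1$, with equal weights. We obtain a design $p$ with $p(K_1)\ge1/3$ and
$$\|\dot\theta\|\lesssim\sqrt{n/m}\,\|\dot\theta\|_p,\qquad\|\dot K^*\|_F\lesssim m^{-1/2}\|\dot\theta\|_{\mathcal I_{K_1}}+(1+\sqrt n\,\rho^{L/2})\|\dot\theta\|_p .\tag{22}$$

This design is built from geometric series and from finite mixtures of $\mathcal O(n)$ terms, nested to an absolute depth. Cut each series after $c\log(2n)$ terms. At most $\mathrm{poly}(n)$ gains remain, and the discarded mass is an arbitrarily small multiple of $1/n$ if $c$ is large. Since $\|\dot\Sigma_K\|_F^2\lesssim\|\dot\theta\|^2\lesssim n\|\dot\theta\|_p^2$, the truncation reduces $\|\dot\theta\|_p^2$ by at most one half. So (22) still holds after renormalization.

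For $L\ge c\log(2n)$ with $c$ large, $\sqrt n\rho^{L/2}$ is as small as we wish. Square (16), average over $p$, and absorb the last term using (22). This gives $\sqrt L\|\dot\theta\|_p\lesssim\|\dot\theta\|_{\mathcal I_p}$. Since $L\ge m$, (22) now yields
$$\frac{mL}{n}\|\dot\theta\|^2+m\|\dot K^*\|_F^2\lesssim\|\dot\theta\|_{\mathcal I_p}^2 .$$
Together with $\|\dot K^*\|_F\lesssim\|\dot\theta\|$, this proves (5). ∎

### E. Proof of Lemma 2

For a gain with closed loop $F$ and a symmetric matrix $W$, Wick's formula gives
$$\mathbb E\big[G_1\,(x_0^\top Wx_0-\mathrm{Tr}(W\Sigma_0))\big]=2\sum_{t<L}\mathcal F^t(\Sigma_0W\Sigma_0).$$
The variables being averaged have polynomially bounded variance. By Chebyshev's inequality, sample averages therefore determine $\sum_{t<L}\mathcal F^t$ to accuracy $\eta$. This operator is within $\mathcal O(\rho^L)$ of $(I-\mathcal F)^{-1}$, whose inverse is bounded. We thus obtain $\mathcal F$, and hence all the matrices $F_i\odot F_j$ formed from columns of $F$, with error at most $\eta'\lesssim\eta+\rho^L$.

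If all estimates of $F_i\odot F_i$ have norm at most $10\eta'$, estimate $F$ by zero. Otherwise, choose the index $i$ with the largest such norm. A rank-one approximation gives $\pm F_i$ with error $\lesssim\eta'/\|F_i\|$. We have $\|F_j\|\lesssim\|F_i\|$ and $\|a\odot b\|_F\ge\|a\|\|b\|$. Least squares on $F_i\odot F_j$ then gives every $\pm F_j$, with the same sign and the same order of error. In both cases we obtain $\pm F$ with error at most $\eta''=\mathrm{poly}(n)\sqrt{\eta'}$.

Do this for $K_0$ and $K_0\pm r_0H^\top$, where $H=[I_m,0]^\top$. Their closed loops satisfy $F^++F^-=2F^0$. Without loss of generality, $\hat F^0$ has the correct sign. Choose the other two signs to minimize $\|\hat F^++\hat F^--2\hat F^0\|_F$. The minimum is $\lesssim\eta''$. There are two ways in which the choice can be wrong.

- If exactly one sign is wrong, the corresponding closed loop has norm $\lesssim\eta''$, so its estimate is still accurate.
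- If both are wrong, then $\|F^0\|_F\lesssim\eta''$, and all three estimates are accurate for $(-A,-B)$.

Finally, we use
$$B=\frac{(F^+-F^-)H}{2r_0},\qquad A=F^0-BK_0,\qquad\Sigma_w=\Sigma_{K_0}-F^0\Sigma_{K_0}F^{0\top},$$
where $\Sigma_{K_0}$ is estimated through (13). ∎

### F. Proof of Theorem 5

Condition on a pilot with $\|\bar\theta-\theta\|\le\eta$, where $\eta\le1$ is chosen below. Let $\mathcal B$ be the ball of radius $\eta$ around $\theta$. For small $\eta$, it lies in $\mathfrak P_{2\kappa}$.

The entries of $\mu_K$ and $\Omega_K$ are polynomials of degree at most four in the matrices $\Gamma_{st}$. Their first two derivatives on $\mathcal B$ are therefore at most $\mathrm{poly}(n+L)$. The same holds for $K^*$, by the formulas in Appendix A. Moreover, $\|\mathcal I_p^{-1}\|\lesssim n$ by (5), and the Jacobian of $\Phi$ vanishes at $\bar\theta$.

Let $D$ be the Jacobian of $K^*$ at $\bar\theta$. We can thus fix $\eta=1/\mathrm{poly}(n+L)$ so that, on $\mathcal B$:

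- the map $\Phi$ is $(1/n)$-Lipschitz;
- the Jacobian of $K^*$ differs from $D$ by at most $1/n$;
- $\Omega_K(\theta)\preceq\Omega_K(\bar\theta)+I$ for every gain in the design.

Lemma 2 supplies this accuracy with probability $0.995$ from $\mathrm{poly}(n+L)$ samples. Its bias term is small enough because $L\ge c\log(2n)$ with $c$ large.

The vector $\xi:=\Phi(\theta)-\theta$ has mean zero. Since the experiments are independent, the third property gives $\mathrm{Cov}\,\xi\preceq\mathcal I_p^{-1}/N$. Put
$$\varsigma:=\frac{n}{(1+L/n)N}.$$
The parameter has dimension at most $3n^2$, and $D$ has $mn$ rows. Therefore (5) yields
$$\mathbb E\|D\xi\|^2\lesssim\frac{mn}{m(1+L/n)N}=\varsigma,\qquad n^{-2}\,\mathbb E\|\xi\|^2\lesssim\frac{n}{mLN}\lesssim\varsigma .$$
By Markov's inequality, $\|D\xi\|^2+n^{-2}\|\xi\|^2\lesssim\varsigma$ with probability at least $0.995$. On this event, the polynomial term in $N$ ensures that $\|\xi\|\le\eta/2$.

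Let $e_j=\vartheta_j-\theta$. While $\vartheta_j\in\mathcal B$,
$$\|e_{j+1}-\xi\|=\|\Phi(\vartheta_j)-\Phi(\theta)\|\le\|e_j\|/n\le\|e_j\|/2 .$$
By induction, all iterates stay in $\mathcal B$ and satisfy $\|e_j\|\le2\|\xi\|+2^{-j}$. Since $\|D\|\lesssim1$, the last iterate gives
$$\|\hat K-K^*\|_F\le\|De_j\|+\|e_j\|/n\lesssim\|D\xi\|+\|\xi\|/n+2^{-j}\lesssim\sqrt\varsigma .$$
The polynomial term in $N$ makes this at most $r_0$. By Lemma 1, $C(\hat K)-C(K^*)\lesssim\varsigma\le\epsilon/c'$. The gap is thus at most $\epsilon$ when $c'$ is large.

All applied gains lie within distance $r_0$ of $K_0$, so they satisfy $\|\Sigma_K\|\le\Lambda_\kappa$. Each experiment uses $3L$ samples. The total is at most
$$3LN+\mathrm{poly}(n+L)\lesssim\frac{n\min\{L,n\}}{\epsilon}+\mathrm{poly}(n+l).$$
Since $\min\{L,n\}\lesssim m+\min\{l,n\}+\log n$, the theorem follows. ∎
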